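# When Energy Harvesting Increases Grid Consumption: Backfire in Delay-Optimal Green Communications

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter with a data buffer, a battery and a grid connection minimizes its mean backlog plus the cost of grid energy at a fixed price. We ask whether an energy harvester can increase the grid power that it draws. Without circuit power and with divisible data, it cannot: no Markov harvest process, with any battery, raises the grid power above its value without a harvester. Even there, a pathwise larger harvest can erase almost all of the saving. With circuit power, backfire occurs and has no bounded ratio. Consider the worst case over Markov environments with divisible data, bounded arrivals and gains in a fixed range. A transmitter that draws at most $k$ without a harvester can draw $\Theta(k\ln(1/k))$ with one as $k\to0$, for every finite battery. Let $b$ be the battery capacity divided by the circuit energy of one slot. For $b\le0.488$ the leading coefficient is exactly $(1-b)/[-\ln(1-\sqrt{1-b})]$, and a constant harvest attains it. Its maximum over all $b$ is about $0.407$. If the harvest may be correlated with the traffic, the coefficient decays only as $1/\ln b$ for large batteries. For small indivisible packets, the same coefficients govern the worst ratio of the two grid powers.

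## I. Introduction

Energy harvesting is used in green communications to take load off the power grid. A harvester also changes how the transmitter schedules its data. Free energy makes some transmissions worthwhile that were not worthwhile before, and the grid may pay for part of them.

The tradeoff between power and delay over fading channels was studied in [2], [3]. Zhang, Chen, Han and Cao [1] added a harvester, a finite battery, a grid connection and circuit power. They reduced the problem with a grid budget to a family of Markov decision processes in which grid energy has a price $\beta$, and showed that the optimal grid power is non-increasing in $\beta$. Hybrid supplies were also optimized in [4]–[6], and harvesting with circuit power in [7]. In [8] it was shown that delay-optimal rates need not be monotone in the state.

In energy economics, an improvement that raises consumption is said to *backfire* [9], [10]. A partial rebound has been measured in households with solar panels [11], where the demand for the service is elastic. In the model of [1] the traffic is fixed, and only its timing can change.

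The closest mathematical result that we know concerns lot sizing [12], a relative of the acknowledgment delay problem [13]. Van den Heuvel and Wagelmans [14] proved that the holding cost in an optimal order interval is at most of the order of the setup cost times the logarithm of the interval length, and that this is tight. Our logarithm has the same origin. Their result concerns one deterministic schedule, and it does not say how much of the holding cost a subsidy can turn into additional purchases.

A harvester always lowers, or leaves unchanged, the total optimal cost. To our knowledge, its effect on the grid term alone has not been determined. *Can a harvester make an optimal transmitter draw more from the grid, and if so, how much more?* The contributions are as follows.

- Without circuit power and with divisible data, a transmitter with a harvester never draws more than one without (Theorem 1). However, increasing an i.i.d. harvest can move the grid power from almost zero to almost its grid-only value (Theorem 2).
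- With circuit power, bounded arrivals and gains in a fixed range, we find the order of the worst backfire for every finite battery (Theorem 3). We obtain the exact coefficient for batteries up to $0.488$ times the circuit energy, and its maximum over all batteries.
- We find the asymptotic coefficient for large batteries. Here the lower bound uses a harvest correlated with the arrivals.

Section II gives the model. Sections III and IV treat the cases without and with circuit power. Section V gives numerical examples, and Section VI concludes. The proofs are in the Appendix.

## II. System Model and Problem Formulation

Slots have unit length. The *environment* is a stationary, ergodic, finite-state Markov chain $\{S[n]\}$, observed causally. It determines the channel gain $H[n]\in[h_{\min},h_{\max}]$ with $h_{\min}>0$, the data arrival $A[n]\in[0,a_{\max}]$, and the harvest $E[n]\ge0$. These processes may be independent, as in [1], but need not be. Let $\lambda=\mathbb E A[n]$.

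In slot $n$ the transmitter chooses a rate $R[n]\in[0,Q[n]]$ and a battery power $W[n]\in[0,E_b[n]]$. The buffer and the battery start empty and obey

$$Q[n]=U[n-1]+A[n],\qquad U[n]=Q[n]-R[n],$$

$$E_b[n]=\min\{E_b[n-1]-W[n-1]+E[n],\,B\}.$$

The required power and the grid power are

$$P[n]=\varphi(H[n],R[n])+C\,\mathbf 1\{R[n]>0\},\qquad G[n]=(P[n]-W[n])^+,$$

where $\varphi(h,r)=(e^{\theta r}-1)/h$ and $C\ge0$ is the circuit power. The noise variance and the amplifier constant of [1] are absorbed into $h$.

Energy is real-valued. Data are either *divisible* or come in *packets* of size $\delta$, where $1/\delta$ is an integer. In the second case, arrivals and rates are multiples of $\delta$. The model of [1] has $\delta=1$.

For a price $\beta>0$, define

$$J(\beta)=\inf_{\pi}\limsup_{N\to\infty}\frac1N\,\mathbb E^\pi\sum_{n<N}\big(U[n]+\beta G[n]\big).$$

Up to the additive constant $\lambda$, this is the problem UP$_\beta$ of [1]. Let $J_N(\beta)$ be the minimum expected total cost over $N$ slots. Let $K_N$ be the mean grid power per slot of a policy attaining it. A policy is *greedy* if $W[n]=\min\{E_b[n],P[n]\}$.

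**Lemma 1.** Some $N$-slot optimal policy is greedy. Every $N$-slot optimal policy satisfies $Q[n]\le\bar Q$. The constant $\bar Q\ge1$ depends only on $(\beta,\theta,C,B,h_{\min},h_{\max},a_{\max})$ and stays bounded when $\beta$ does.

*Proof:* See Appendix A.

**Lemma 2.** We have $J=\lim_N J_N/N$, and $J$ is concave. The interval $[J'(\beta+),J'(\beta-)]$ contains every limit point of $K_N$, and every limit point of the average grid power of an optimal policy.

*Proof:* See Appendix B.

We therefore define the *optimal grid power* as $K=J'(\beta-)$. For all but countably many prices, it is the grid power of every optimal policy. The superscript $E$ refers to the transmitter with the harvester. The superscript $0$ refers to the one with $E\equiv0$, which observes the same environment. *Backfire* means $K^E>K^0$.

*Remark: In all our constructions, the bounds hold for both one-sided derivatives. They do not depend on how ties are broken.*

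## III. Analysis Without Circuit Power

### A. Comparison with the grid-only transmitter

**Theorem 1.** Let $C=0$ and let data be divisible. For every environment and every battery, $J^0(\beta)-J^E(\beta)$ is non-decreasing in $\beta$. Consequently, $K^E\le K^0$ at every price.

*Proof:* See Appendix C.

*Remark: The comparison is in the mean. A transmitter may hold data for a harvest that fails to come, and then buy more energy on that path. The theorem shows that such paths never outweigh the others.*

*Remark: Divisibility is needed. Section V gives a counterexample with whole packets and $C=0$.*

### B. Comparison of two harvesters

Theorem 1 suggests that the grid power decreases with the harvest. This fails as strongly as Theorem 1 allows.

**Theorem 2.** Let $C=0$, let data be divisible, and let $0<\varepsilon<1/2$. There exist a price, a battery, a constant arrival rate, a two-valued Markov channel, and two i.i.d. harvest processes $E[n]\le\hat E[n]$ independent of the channel, such that $K^0>0$ and

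$$K^E\le\varepsilon K^0,\qquad K^{\hat E}\ge(1-\varepsilon)K^0 .$$

*Proof:* See Appendix D.

*Remark: The mechanism is the loss of precautionary saving [15]. With the poorer harvester, the battery is kept for an urgent transmission. With the better one, it is spent early to reduce delay, and the grid pays when the hoped-for recharge does not arrive.*

## IV. Analysis With Circuit Power

### A. The worst-case backfire

Fix $\beta,\theta,C,B,a_{\max}>0$ and the range of the gains. Constants in $O(\cdot)$ may depend on these parameters, but not on the environment or the packet size. Put $b=B/C$.

For divisible data, let
$$\Psi(k)=\sup\{K^E:\ K^0\le k\}.$$
For packets of size $\delta$, let
$$\Phi(\delta)=\sup\{K^E/K^0:\ K^0>0\}.$$
Both suprema are over environments.

Define
$$\ell(z)=-\ln(1-\sqrt z),\qquad 0\le z<1.$$
With $x=\ell(z)$ we have $z/\ell(z)=(1-e^{-x})^2/x$, whose derivative in $x$ has the sign of $1+2x-e^x$. Hence $z/\ell(z)$ increases up to a point $z^*\approx0.5117$ and decreases afterwards. Its maximum is $\kappa^*\approx0.4073$. Put $b^*=1-z^*\approx0.4883$.

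**Theorem 3.** There are constants $0<\kappa_-(b)\le\kappa_+(b)\le\kappa^*$, depending only on $b$, such that

$$(\kappa_--o(1))\,k\ln\frac1k\ \le\ \Psi(k)\ \le\ \kappa_+\,k\ln\frac1k+O(k)\qquad(k\to0),$$

$$(\kappa_--o(1))\ln\frac1\delta\ \le\ \Phi(\delta)\ \le\ \kappa_+\ln\frac1\delta+O(1)\qquad(\delta\to0).$$

They have the following properties.

1. If $b\le b^*$, then
$$\kappa_-(b)=\kappa_+(b)=\frac{1-b}{-\ln(1-\sqrt{1-b})},$$
which equals $\kappa^*$ at $b=b^*$. A static channel and a constant harvest suffice for the lower bounds.
2. Both $\kappa_-(b)$ and $\kappa_+(b)$ equal $(1+o(1))/|\ln b|$ as $b\to0$ and as $b\to\infty$.

*Remark: The coefficients do not depend on the price, the fading range or $\theta$. No finite battery keeps the ratio $K^E/K^0$ bounded for divisible data.*

*Remark: For $b<1$, a constant harvest gives logarithmic backfire, so the independence assumption of [1] is met. For $b\ge1$, our construction correlates the harvest with the arrivals. For fixed $b>b^*$, we do not determine the exact coefficient.*

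### B. Upper and lower bounds

Set $\kappa_+(b)=(1-b)/\ell(1-b)$ for $b\le b^*$ and $\kappa_+(b)=\kappa^*$ for $b^*<b\le1$. For $b>1$, set

$$\kappa_+(b)=\min\Big\{\kappa^*,\ \inf_{0<\eta<1}\Big[\frac1{\ln(1/\eta)}+\frac{\kappa^*}{\eta(b-1)}\Big]\Big\}.\tag{1}$$

**Lemma 3.** For every environment and every $k\in(0,1/2]$,
$$K^E\le\kappa_+(b)\,K^0\ln(1/k)+O(K^0+k).$$
For packets of size $\delta>k$, the error term is $O(K^0)$.

*Proof:* See Appendix E.

**Lemma 4.** The lower bounds of Theorem 3 hold on a static channel with

$$\kappa_-(b)=\sup\Big\{\frac{1-pb-(1-p)y}{\ell(1-py)}:\ 0<p\le1,\ 0<y<1,\ y\le b\Big\}.\tag{2}$$

The value for $p=1$ is obtained with a constant harvest.

*Proof:* See Appendix F.

*Proof of Theorem 3:* The upper bounds follow from Lemma 3, with $k=\delta/2$ for packets. The lower bounds are Lemma 4. Small $p$ and $y$ show that $\kappa_->0$. The choice $p=1$, $y=b$ gives item 1, and hence the limit $b\to0$.

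For $b\to\infty$, take $\eta=(\ln b)^2/b$ in (1). In (2), take $y=1/\ln b$ and $p=y/b$. The numerator is then at least $1-2y$, and $\ell(1-py)\le\ln(2b/y^2)$. ∎

*Remark: The extremal traffic consists of bursts in which arrivals grow geometrically while the gaps between them shrink geometrically. At full price, the transmitter wakes up once per burst. A partial subsidy makes it wake up at every time scale.*

## V. Numerical Results

The following values are obtained by direct calculation.

*Backfire with regular traffic.* Let $\delta=1$, $H\equiv1$, $\theta=0.4\ln2$, $C=100$ and $\beta=0.011$, with one packet arriving per slot. A batch of $j$ packets waits at least $(j-1)/2$ slots per packet, with equality under periodic service. It therefore suffices to compare batch sizes. The harvester below has $E\equiv B=10$.

| | Cost per slot, $j=1$ | Cost per slot, $j=2$ | Cost per slot, $j\ge3$ | Optimal grid power |
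|---|---|---|---|---|
| Grid only | 1.1035 | **1.0541** | above 1.36 | 50.4 |
| With harvester | **0.9935** | 0.9991 | above 1 | 90.3 |

Ten units of free power raise the grid power by about forty units.

*Whole packets without circuit power.* Let $\delta=1$, $C=0$, $\varphi=8^r-1$ and $\beta=1/40$. Packets arrive in pairs at least two slots apart. In energy units, sending a pair at once costs $63$, while splitting it costs $14+40$. With $E\equiv B=30$, these costs become $33$ and $40$. The grid energy per pair thus rises from $14$ to $33$.

*The exact coefficient.* Item 1 of Theorem 3 gives $0.187$, $0.303$, $0.373$ and $0.407$ for $b=0.01$, $0.1$, $0.25$ and $b^*$. A battery holding one percent of the circuit energy already gives almost half of the largest coefficient.

## VI. Conclusion

We have determined when a harvester can raise the grid power of a transmitter that trades delay against priced energy. With divisible data and no circuit power, installing a harvester never does so, although upgrading one can. With circuit power, the worst backfire is logarithmic for every finite battery, and its largest coefficient is $\kappa^*\approx0.407$. Two questions remain open: the exact coefficient for $b>b^*$, and the effect of requiring an independent harvest when $b\ge1$.

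## Appendix

Several proofs modify a policy by sending data early. Afterwards the modified policy *follows the plan*: it uses the planned battery power and sends the smaller of the planned rate and its backlog. This never increases a later backlog or power.

### A. Proof of Lemma 1

An optimum exists because the tree of histories is finite, the feasible set is compact and the cost is lower semicontinuous.

The first assertion is a standard comparison. Fix the rates, and compare a schedule $W'$ with the greedy schedule $W$. We may assume $W'\le P$. Let $D$ and $\Delta$ be the excesses of cumulative grid energy and of battery content under $W'$. We claim that $D\ge\Delta^+$ throughout. A transmission adds $W-W'$ to both quantities. It leaves $D\ge0$, since either $W=P\ge W'$, or $W=E_b$ and $W-W'\ge-\Delta$. Charging does not increase $\Delta^+$. So the greedy schedule is at least as good.

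For the second assertion, put $c=C+\varphi(h_{\min},a_{\max}+1)$ and $T=\lfloor\beta c\rfloor+1$. Choose $r_1\ge1$ such that
$$\varphi(h,r-1)\ge B,\qquad \varphi(h,r)-\varphi(h,r-1)\ge c$$
for all $r\ge r_1$ and $h\le h_{\max}$.

Suppose that $n\le N-T$, $U[n]\ge Tr_1+1$ and $R[n]<a_{\max}$. Send one more unit in slot $n$, at cost at most $\beta c$.

- If one of the next $T-1$ planned rates is at least $r_1$, reduce the first such rate by one. This saves at least $\beta c$ in energy and at least $1$ in backlog cost.
- Otherwise the backlog is lower by one for $T>\beta c$ slots, after which we follow the plan.

Both cases contradict optimality. Hence $Q[n+1]\le\max\{Q[n],\,Tr_1+1+a_{\max}\}$ for $n\le N-T$. We may take $\bar Q=Tr_1+1+(T+1)a_{\max}$. ∎

### B. Proof of Lemma 2

Clearly $J\ge\limsup J_N/N$. Conversely, repeat an $N$-slot optimal policy in blocks. Empty the buffer in the last slot of each block and ignore leftover energy. By stationarity and Lemma 1, $J\le(J_N+O(1))/N$. Each $J_N$ is a minimum of affine functions of $\beta$, so $J$ is concave.

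Let $u_N$ and $g_N$ be the mean backlog and grid power over $N$ slots for a policy of either kind in the lemma. Then $u_N+\beta g_N\le J(\beta)+o(1)$, while $u_N+\beta'g_N\ge J(\beta')-o(1)$ for every $\beta'$. Thus every limit point of $g_N$ is a supergradient of $J$ at $\beta$. ∎

### C. Proof of Theorem 1

Fix $N$. Index the histories $(S[0],\dots,S[n])$, $n<N$, by $v$. A policy is a pair of arrays $(r_v)$ and $w=(w_v)$, and the constraints on $w$ involve neither the rates nor $\beta$. Let $F(\beta,w)$ be the minimum cost over the rates when $w$ is fixed. Then

$$J^0_N(\beta)-J^E_N(\beta)=\max_{w\ \text{feasible}}\big[F(\beta,0)-F(\beta,w)\big].$$

It suffices to show that the bracket is non-decreasing in $\beta$ for every $w\ge0$.

Replace $x^+$ by $\psi(x)=\epsilon\ln(1+e^{x/\epsilon})$. This changes $F$ by at most $N\beta\epsilon\ln2$, so it is enough to treat the smoothed problem. The slot cost $c_v(r)=\psi(\varphi(h_v,r)-w_v)$ is smooth, increasing and strictly convex. The optimal rates are unique, and Danskin's theorem [16] gives

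$$\frac{\partial F}{\partial w_v}=-\Pr(v)\,\nu_v,\qquad \nu_v=\beta\,\psi'\big(\varphi(h_v,r_v)-w_v\big).$$

We show that $\nu_v$ is non-decreasing in $\beta$. Integrating along the segment from $0$ to $w$ then proves the claim.

The dynamic program is
$$V_v(q)=\min_{0\le u\le q}\{\beta c_v(q-u)+M_v(u)\},\qquad M_v(u)=u+\mathbb E[V_{v'}(u+a_{v'})\mid v].$$
Here $v'$ is the next history, and $M_v(u)=u$ in the last slot. All these functions are convex.

Write $f\preceq g$ if $g-f$ is non-decreasing. Infimal convolution of convex functions on $[0,\infty)$ preserves this order. Indeed, the length of the interval on which the slope is at most a given number is additive under infimal convolution.

Let $\hat\beta>\beta$, and mark the corresponding quantities with hats. Backward induction, applied to the program and to the program divided by the price, gives

$$M_v\preceq\hat M_v,\qquad \hat M_v/\hat\beta\preceq M_v/\beta.\tag{3}$$

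The objective $c_v(q-u)+M_v(u)/\beta$ is submodular in $(q,u)$ by convexity of $c_v$. It is submodular in $(\beta,u)$ by the second relation in (3). Its unique minimizer is therefore non-decreasing in $q$ and $\beta$ [17]. By forward induction, the optimal backlogs satisfy $\hat q_v\ge q_v$ at every history.

If $\hat r_v\ge r_v$, then $\hat\nu_v\ge\nu_v$ directly. Otherwise $r_v>0$ and $\hat u_v>u_v\ge0$. Write $\varphi'$ for the derivative in the rate. The first-order conditions and the first relation in (3) give

$$\nu_v\varphi'(r_v)\le M_v'(u_v+)\le\hat M_v'(u_v+)\le\hat M_v'(\hat u_v-)\le\hat\nu_v\varphi'(\hat r_v)\le\hat\nu_v\varphi'(r_v).$$

Again $\hat\nu_v\ge\nu_v$. Let $\epsilon\to0$, divide by $N$, and apply Lemma 2. ∎

### D. Proof of Theorem 2

Let $A\equiv B=a$. The gain is $\theta$ in a bad slot and $1/a$ in a good slot. Each channel cycle begins with four slots: bad, good, bad, bad. These are followed by $\Lambda$ good slots and then by a geometric number of further good slots with mean one. Let $T$ be the mean cycle length.

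The harvest equals $a$ with probability $p$ and is zero otherwise. Take $p=\varepsilon/4$ for $E$ and $\hat p=\varepsilon/3$ for $\hat E$, coupled so that $E\le\hat E$. Choose
$$1<(1-p)^{-2}<\beta<(1-\hat p)^{-2}<2.$$

Consider an idealized system in which good slots are free and rate $r$ costs energy $r$ in a bad slot. If there is a harvester, the battery is also refilled at the start of each cycle. Every good slot then empties the buffer. For prices near $\beta$, we solve the three bad slots backwards.

- In the third, a unit sent saves backlog cost $1<\beta$. The backlog is at least $a$, so the transmitter uses the whole battery and buys nothing.
- In the second, a unit sent saves $2>\beta$, so all $a$ units are sent. Stored energy saves $\beta$ here and at most $1$ later, so the battery is used first.
- In the first, nothing is bought. Spending $x$ from the battery saves backlog cost $x$. It raises the expected purchase in the second bad slot by $(1-p)^2x$.

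Thus $x=0$ under $E$, while $x=a$ under $\hat E$. The expected grid energies per cycle are $a$ without a harvester, $0$ under $E$, and $(1-\hat p)^2a>(1-\varepsilon)a$ under $\hat E$. These are the slopes of the idealized costs per cycle, which are affine near $\beta$.

The real cost is at least the idealized cost. Running the idealized policy in the real system requires at most $O(Ta^2)+a(1-p)^\Lambda$ additional expected grid energy per cycle. Let $a\to0$ and then $\Lambda\to\infty$. The three concave functions $TJ/a$ converge near $\beta$ to affine functions with slopes $1$, $0$ and $(1-\hat p)^2$. Their one-sided derivatives converge too. ∎

### E. Proof of Lemma 3

Fix $N$. Let $\pi^0$ be optimal without the harvester, and let $\pi$ be optimal and greedy with it. Run both on the same environment. Unmarked variables refer to $\pi$, and $\mathbb E_t,\Pr_t$ are conditioned on the history up to slot $t$. Both policies are optimal after every history of positive probability.

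Let $L$ be a Lipschitz constant of $\varphi(h,\cdot)$ on $[0,2\bar Q]$ for all $h\ge h_{\min}$. A slot is *active* for a policy if its rate is positive. We partition time in two ways.

- A *frame* begins at slot $0$ and at each active slot of $\pi^0$. The expected number $M$ of frames satisfies $M\le1+NK_N^0/C$.
- A *segment* begins at slot $0$ and at each slot with $E_b[n]>B-C$.

Let $\Gamma_t$ be the grid energy that $\pi$ draws from slot $t$ to the end of its segment, and put $Y_t=\min\{C,\Gamma_t\}$. Sums over $t$ run over the active slots of $\pi$.

**Proposition 1.** There are $z_t\in[0,1)$ and $\epsilon_t\ge LR[t]$, both known at time $t$, such that

$$\mathbb E_tY_t\le Cz_t+\epsilon_t,\tag{4}$$

$$\mathbb E\sum_t\ell(z_t)\le M\big(\ln(1/k)+O(1)\big),\qquad \mathbb E\sum_t\epsilon_t=O(N\lambda+M+Nk).\tag{5}$$

The term $Nk$ is absent for packets of size $\delta>k$.

*Proof:* We first derive one inequality from the optimality of each policy.

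Let $\sigma(n)$ be the start of the next frame after slot $n$, or $N$ if there is none. Put $x[n]=U^0[n]$ and $m[n]=\mathbb E_n[\sigma(n)-n]\ge1$. Policy $\pi^0$ could empty its buffer in slot $n$ and then follow its plan. Hence

$$x[n]\,m[n]\le\beta C+\beta Lx[n].\tag{6}$$

For an active slot $t$ of $\pi$, let $t^+$ be its next active slot, or $N$. Put $t'=\min\{t^+,\sigma(t)\}$ and $\Delta_t=\mathbb E_t[t'-t]$. Modify $\pi$ by postponing the data $R[t]$ to slot $t'$, or leaving them unsent if $t'=N$. The grid pays the additional power at $t'$.

Staying silent at $t$ saves $G[t]$. Since $P[t]\ge C$, it also lets us retain $(C-G[t])^+$ in the battery. This energy cannot overflow within the segment, because the original level is at most $B-C$ in its later slots. Use it against the next grid purchases in the segment. The total saving is at least $Y_t$, so optimality gives

$$\mathbb E_tY_t\le R[t]\Delta_t/\beta+LR[t]+C\,{\Pr}_t\{\sigma(t)<t^+\}.\tag{7}$$

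The event in the last term occurs for at most one active slot per frame. The last two terms therefore have expected sum $O(N\lambda+M)$, and we put them into $\epsilon_t$. It remains to treat the first term.

*Case 1: $U[t]>0$.* The policy could send the remainder at once, at cost at most $\beta L$ per unit. Hence $\Delta_t\le\beta L$. The term is at most $LR[t]$, and we put $z_t=0$.

*Case 2: $U[t]=0$ and $R[t]\le k$.* The intervals $[t,t')$ are disjoint, so these terms have expected sum at most $Nk/\beta$. Put $z_t=0$. This case is empty for packets of size $\delta>k$.

*Case 3: $U[t]=0$ and $R[t]>k$.* List these slots within a frame as $t_1<t_2<\cdots$. For the first two, use $Y_t\le C$ and put $z_t=0$. This adds $O(M)$ to the errors.

Write $x_i=x[t_i]$, $m_i=m[t_i]$ and $d_i=x_i-x_{i-1}$. Policy $\pi^0$ is silent in $(t_{i-1},t_i]$, so $d_i$ is the amount arriving in that interval. Policy $\pi$ had an empty buffer after $t_{i-1}$, so $d_i\ge R[t_i]>k$. In particular, $x_2>k$.

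If $t_i$ is the last listed slot of its frame, set $t_{i+1}=\sigma(t_i)$ and $m_{i+1}=1$. Let $\bar m_i=\mathbb E_{t_i}m_{i+1}$. The tower property gives
$$m_i-\bar m_i=\mathbb E_{t_i}[t_{i+1}-t_i]-{\Pr}_{t_i}\{t_i\text{ is last}\}\ge\max\{0,\Delta_{t_i}-1\}.$$

For $i\ge3$, define
$$\alpha_i=\ln\frac{x_i}{x_{i-1}},\qquad \gamma_i=\ln\frac{m_i}{\bar m_i},\qquad z_{t_i}=(1-e^{-\alpha_i})(1-e^{-\gamma_i}).$$
By (6),
$$R[t_i]\Delta_{t_i}\le d_i+d_im_i(1-e^{-\gamma_i})\le(1+\beta L)d_i+\beta Cz_{t_i}.$$
The $d_i$ of all frames have expected sum at most $N\lambda$. This proves (4) and the second bound in (5).

Two applications of the arithmetic–geometric mean inequality give $\sqrt{z_{t_i}}\le1-e^{-(\alpha_i+\gamma_i)/2}$. That is,
$$\ell(z_{t_i})\le(\alpha_i+\gamma_i)/2 .$$
Within a frame, $\sum_{i\ge3}\alpha_i\le\ln(\bar Q/k)$. By Jensen's inequality, $\gamma_i\le\mathbb E_{t_i}[\ln m_i-\ln m_{i+1}]$. The differences telescope within each frame to $\ln m_3$, which is at most $\ln(1+\beta L+\beta C/k)$ by (6). This proves the first bound in (5). ∎

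Put $g_t=\min\{G[t],C\}$. Then $G[t]\le g_t+\epsilon_t$. Since $g_t\le Y_t$ and $g_t$ is known at time $t$, (4) gives $g_t\le Cz_t+\epsilon_t$. We claim that

$$\mathbb E\sum_tg_t\le\kappa_+C\,\mathbb E\sum_t\ell(z_t)+O\Big(1+\mathbb E\sum_t\epsilon_t\Big).\tag{8}$$

With $\kappa^*$ in place of $\kappa_+$, this follows from $z\le\kappa^*\ell(z)$. Two improvements remain.

*Small batteries.* Let $b\le b^*$ and $c=1-b\ge z^*$. If $z_t\ge c$, then $z_t\le\kappa_+\ell(z_t)$ because $z/\ell(z)$ decreases beyond $z^*$.

Suppose that $z_t<c$. Every active slot has $g_t\ge C-B=Cc$, so $\epsilon_t\ge C(c-z_t)$. Moreover,
$$\ell(c)-\ell(z_t)\le\frac{c-z_t}{\sqrt c\,(1-\sqrt c)}.$$
Thus $z_t\le c=\kappa_+\ell(c)\le\kappa_+\ell(z_t)+O(\epsilon_t)$, which gives (8).

*Large batteries.* Let $b>1$ and fix $\eta\in(0,1)$. If $z_t>1-\eta$, then $\ell(z_t)\ge\ln(1/\eta)$, so
$$g_t\le C\ell(z_t)/\ln(1/\eta).\tag{9}$$
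If $z_t\le1-\eta$, then (4) gives $\Pr_t\{\Gamma_t<C\}\ge\eta-\epsilon_t/C$. Hence
$$\eta g_t\le\mathbb E_t[g_t\mathbf 1\{\Gamma_t<C\}]+\epsilon_t.\tag{10}$$

Consider a segment with total grid energy $\Gamma$, and let $Y=\min\{C,\Gamma\}$. The sum of $g_t\mathbf 1\{\Gamma_t<C\}$ over this segment is at most $Y$.

Suppose that $\Gamma>0$ and that the segment is not the first. It starts with more than $B-C$ in the battery. Because $\pi$ is greedy, all this energy is spent by the end of the first slot that uses the grid. Each active slot up to that one has $Y_t=Y$ and spends at most $C+LR[t]$. Therefore
$$(B-C)Y\le\sum_{t\in\text{segment}}(C+LR[t])Y_t\le C\sum_{t\in\text{segment}}(Y_t+LR[t]).$$
Summing over segments and using (4), we obtain
$$\mathbb E\sum_tg_t\mathbf 1\{\Gamma_t<C\}\le C+\frac1{b-1}\,\mathbb E\sum_t\big(\kappa^*C\ell(z_t)+2\epsilon_t\big).$$
Together with (9) and (10), this proves (8) with the bracket in (1). The infimum in (1) is attained whenever it is below $\kappa^*$, so (8) holds as stated.

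Finally, combine (5) and (8), divide by $N$, and let $N\to\infty$. At every price where $J^0$ and $J^E$ are differentiable, Lemma 2 gives
$$K^E\le\kappa_+K^0\ln(1/k)+O(K^0+\lambda+k).$$
The backlog is bounded and $\varphi(h,r)\ge\theta r/h_{\max}$, so $\lambda\le h_{\max}K^0/\theta$. The constants are locally bounded in the price. Taking left limits extends the inequality to every $\beta$. ∎

### F. Proof of Lemma 4

Fix $p,y$ as in (2) with $\omega=1-pb-(1-p)y>0$, and put $c=1-py$. For small $\epsilon>0$, define $s>1$ by
$$(1-\epsilon)(1-1/s)^2=c+2\epsilon .$$
Then $\ln s\to\ell(c)$ as $\epsilon\to0$.

*The environment.* The gain is a constant $h$. Let $\tau_0=0$, let $\tau_1$ be a large integer, and put $\tau_{i+1}=\lceil s\tau_i\rceil$. A burst consists of arrivals numbered $I,I-1,\dots,0$. Arrival $i$ occurs $\tau_i$ slots before arrival $0$. Their sizes are
$$d_i=x_i-x_{i+1}\quad(1\le i\le I),\qquad d_0=\beta C/\tau_1,$$
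where $x_i=(1-\epsilon)\beta C/\tau_i$ and $x_{I+1}=0$.

Choose $\tau_1$ so that $3\beta C/\tau_1\le a_{\max}$ and $\varphi(h,3\beta C/\tau_1)\le\epsilon^2C$. The transmission energy of a whole burst, excluding circuit energy, is then at most $\epsilon^2C$. By superadditivity of $\varphi$, this remains true however the burst is split.

The next burst starts after a fixed pause of at least $2\tau_1$ slots and a further geometric pause of mean one. Let $T$ be the mean period. With each arrival, independently, the harvest is $B$ with probability $p$ and $yC$ otherwise. It is zero in other slots. If $p=1$, take $E\equiv B$ instead.

Put $n_i=\tau_i-\tau_{i-1}$ for $i\ge1$, and $n_0=2\tau_1$. Then

$$x_i\tau_i\le(1-\epsilon)\beta C\quad(i\ge1),\qquad d_in_i\ge(c+2\epsilon)\beta C\quad(i\ge1),\qquad d_0n_0\ge2\beta C.\tag{11}$$

*The system with circuit energy only.* First set $\varphi=0$, and consider prices $\beta'\in((1-\epsilon)\beta,(1+\epsilon)\beta)$. The following statements concern $N$-slot optimal policies and exclude the last burst of the horizon.

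Every transmission empties the buffer. During the $n_i-1$ slots after arrival $i$ there is no new information, and no more energy is available than in the arrival slot. A transmission there could be moved back to the arrival slot at a strict gain. Thus, if the policy is silent at arrival $i$, adding a transmission there saves at least $d_in_i$ in backlog cost.

Without the harvester, the policy transmits at arrival $0$, because $d_0n_0>\beta'C$. It transmits at no other arrival, since deleting a transmission at arrival $i\ge1$ adds backlog cost at most $x_i\tau_i<\beta'C$. Its grid power is $C/T$.

With the harvester, an added transmission can take $yC$ from the battery and $(1-y)C$ from the grid. The resulting battery deficit is erased by the next harvest with probability $p$. Otherwise it can be made up from the grid. The expected additional grid energy is at most $cC$. By (11), $d_in_i>\beta'cC$, so the policy transmits at every arrival.

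For $p<1$, the mean harvest per arrival is $(1-\omega)C$. For $p=1$, each transmission receives at most $B=(1-\omega)C$ from the battery. In both cases, the grid power is at least $(I+1)\omega C/T$.

*Restoring the transmission energy.* Restoring $\varphi$ raises each optimal cost per slot by an amount between $0$ and $\beta'\epsilon^2C/T$. Integrate the slopes just found over the price and let $N\to\infty$. Concavity gives

$$K^0\le\frac{J^0(\beta)-J^0((1-\epsilon)\beta)}{\epsilon\beta}\le\frac{(1+\epsilon)C}{T},$$

$$K^E\ge\frac{J^E((1+\epsilon)\beta)-J^E(\beta)}{\epsilon\beta}\ge\frac{((I+1)\omega-\epsilon)C}{T}.$$

For divisible data, take $T=\lceil(1+\epsilon)C/k\rceil$ and the largest $I$ with $\tau_I+2\tau_1+1\le T$. Then $K^0\le k$ and $I\sim\ln(1/k)/\ln s$.

For packets, round each $x_i$ down and $d_0$ up to a multiple of $\delta$. Take the largest $I$ with $\tau_I\le\epsilon\beta C/\delta$, so that $I\sim\ln(1/\delta)/\ln s$. Then (11) holds with $c+\epsilon$ in place of $c+2\epsilon$. This is enough for the argument above, because $c+\epsilon>(1+\epsilon)c$.

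In both cases, the coefficient is at least $\omega/((1+\epsilon)\ln s)$. Let $\epsilon\to0$ and take the supremum over $p$ and $y$. ∎
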